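# End-to-End Training Makes Fully Parameterized Cross-attention Bayes Optimal for Multi-modal In-context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Barnfield, Sen and Sur proved that gradient flow trains a deep cross-attention model to the Bayes predictor of a multi-modal in-context learning problem. Their theorems train one or two scalars shared by all layers, and assume linearized attention and infinitely many training prompts of infinite length. They leave open the fully parameterized model and training from finite samples. We prove Bayes optimality when every matrix of every cross-attention layer is trained, together with the readout, and we assume no symmetry of the task distribution. From a zero or random initialization, gradient flow reaches excess risk $O(\log^{-2}T)$ at depth $T$, for linear and for softmax attention. With a decreasing weight decay, the weights converge and the excess risk is at most $T^{-2+\delta}$. For linear attention, this bound also holds when training on polynomially many prompts of polynomial length. Finally, a large readout gain yields a geometric rate that is strictly faster than that of the tied models, and whose exponent is in general optimal over all weights.

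## 1 Introduction

In-context learning (ICL) requires a network with fixed weights to infer a prediction rule from the examples in its prompt. Barnfield, Sen and Sur [1] introduced a multi-modal version of this problem, in which the covariance of the covariates changes with the prompt and is coupled to the rule. They showed that one attention layer cannot solve it. They then proposed a stack of $T$ cross-attention (CA) layers, each with an injection, a value, a key and a query matrix.

Their main results [1, Theorems 6.2 and 6.3] say that gradient flow produces a predictor that is Bayes optimal as $T\to\infty$. In these theorems the keys, queries and readout are frozen. The injection and value matrices are multiples of the identity, equal in all layers. Whether the guarantee extends to the fully parameterized model, and to finite samples, is posed as an open problem in [1, Section 8]. We address both questions.

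- We train all $4Td^2$ entries of the CA stack and the readout by gradient flow. From a zero initialization, or with all trained weights drawn independently at random, the excess risk is $O(\log^{-2}T)$ from time one onward (Theorem 5.2).
- With an explicit weight decay schedule, we recover convergence of the weights and almost sure Bayes optimality, with excess risk $T^{-2+\delta}$. For linear attention this holds for the empirical loss, with the number of prompts and both context lengths polynomial in $T$ (Theorem 5.3).
- With a large initial readout gain, gradient flow on all weights attains a strictly faster geometric rate than in [1]. We prove a matching lower bound on the exponent (Theorem 5.4).
- The population results cover the softmax model as well as its linearization. The first two results allow any number of modalities and latent factors.

The main difficulty is that the tied models have the algorithm built in. In the one-parameter model of [1], the Bayes coefficient is a fixed point of every layer for every parameter value. The two-parameter theorem starts from a point whose loss is already exponentially small in $T$. In the full model the layers have no common fixed point and do not commute, and the loss has no one-dimensional reduction. Each layer has a bounded number of weights, while the network must fit a continuum of tasks.

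Our proofs use depth to overcome this. As long as the last layers are close to the identity, they supply a descent direction. We show that training cannot use up this supply before the loss is small.

## 2 Prior work

Attention layers can implement gradient descent on the in-context regression problem [2, 3], and our descent direction is one such step. Gradient flow was analyzed for a single linear attention layer in [4], and for a looped model with a fixed covariance in [5]. The deep models of [6, 7] are analyzed under rotational symmetry, at or near scalar weights. Depth lower bounds for varying covariances appear in [8]. The closest work is [1]. We know of no earlier training guarantee for its untied matrix model.

On long Gaussian prompts, a softmax layer behaves like a linear one [1, 9]. A multi-layer version is given in [10] under assumptions on the hidden states. Proposition 4.1 proves the version needed for the CA stack.

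Convergence proofs for deep residual networks usually require the width to grow with the number of data points; see, for example, [11]. Gassiat and Suciu [12] instead study finite-dimensional control problems through a Łojasiewicz inequality whose constant decays like the reciprocal of the distance travelled. We borrow their way of integrating such an inequality. Our state space is infinite-dimensional and we have no controllability estimate, so the inequality has a different source.

Critical points of regularized continuous-depth networks conserve a Hamiltonian across layers [13, 14]. Lemma C.1 rests on a discrete version of this fact that remains usable away from critical points. Our uniform deviation bound uses a discrete Chen–Fliess expansion, an idea applied to generalization in [15]. Theorem 5.4 combines lazy training [16] with classical Chebyshev acceleration, whose connection to unrolled networks is discussed in [17].

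## 3 Problem setup

A prompt consists of pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\le L$, and a query $x_q$ with unobserved response $y_q$. The vector $x_i$ stacks the modalities. The latent factor model of [1] is
$$x_i=u_i\,m+\xi_i,\qquad y_i=\zeta u_i,\qquad u_i\sim\mathcal N(0,1),\quad \xi_i\sim\mathcal N(0,I_d).\tag{3.1}$$
All variables on the right are independent. The task $(m,\zeta)$ is drawn afresh for each prompt, $m$ is bounded, and $\mathbb E\zeta^2=1$. For most of the paper we need only the following.

**Assumption 3.1 (Bounded spectrum).** Given the task, the context pairs and the query pair are i.i.d. centered Gaussian, with
$$\mathbb E[xx^\top\mid\text{task}]=\Sigma,\qquad \mathbb E[xy\mid\text{task}]=b,\qquad \mathbb E[y^2\mid\text{task}]=\zeta^2 .$$
Moreover $I\preceq\Sigma\preceq\kappa I$ almost surely, and $\mathbb E\zeta^2=1$.

Model (3.1) is the case $\Sigma=I+mm^\top$, $b=\zeta m$. Models with several latent factors and bounded loadings also qualify. As in [1], the Bayes prediction is $\mathbb E[y_q\mid \text{task},x_q]=\langle w,x_q\rangle$, where $w=\Sigma^{-1}b$. Note that $w^\top\Sigma w\le\zeta^2$.

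## 4 A fully parameterized CA model

Let $X=[x_1,\dots,x_L]$ and $y=(y_1,\dots,y_L)^\top$. Let $\sigma$ denote either the columnwise softmax or division by $L$ (linear attention). The model of [1] is $F_0=0$ and
$$F_t=F_{t-1}+S_tX+V_tX\,\sigma\big((K_tX)^\top Q_tF_{t-1}\big),\qquad t=1,\dots,T,$$
followed by the self-attention readout
$$\hat y_q=v\,[y^\top,0]\;\sigma\big([F_T,x_q]^\top R^\top x_q\big).$$
We train every entry of $\theta=(\theta_0,\dots,\theta_T)$, where
$$\theta_0=(v,R)\in\mathbb R\times\mathbb R^{d\times d},\qquad \theta_t=(S_t,V_t,K_t,Q_t)\in(\mathbb R^{d\times d})^4 .$$
Here $v$ and $R$ are the two nonzero blocks of the readout in [1], where they are frozen at $1$ and $I$. The other readout blocks remain zero, as they do there.

Define functions of the task by
$$f_0=0,\qquad f_t=f_{t-1}+S_tb+V_t\Sigma K_t^\top Q_tf_{t-1},\qquad \hat w=vRf_T.\tag{4.1}$$

**Proposition 4.1 (Long-context limit).** Under Assumption 3.1, for every $\theta$ and both choices of $\sigma$, we have $\hat y_q\to\langle\hat w,x_q\rangle$ almost surely and in mean square as $L\to\infty$.

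The proof is in Appendix A.

## 5 Training setup and main results

**Training setup.** Given $N$ independent prompts of length $L$, the empirical loss is
$$\ell_{N,L}(\theta)=\frac1N\sum_{j=1}^N\big(y_q^{(j)}-\hat y_q^{(j)}\big)^2.$$
By Proposition 4.1, its limit as $N\to\infty$ and then $L\to\infty$ is the Bayes risk plus the excess risk
$$\ell(\theta)=\mathbb E\big[(\hat w-w)^\top\Sigma(\hat w-w)\big].$$
This polynomial in $\theta$ is the training objective of [1]. It is the same for both kinds of attention. Gradient flow is the equation $\dot\theta(s)=-\nabla\ell(\theta(s))$.

We have two initializations in mind.

- The *zero initialization* $\theta^\circ$ has $S_t=V_t=0$, $K_t=Q_t=R=I$ and $v=1$. It predicts zero on every prompt.
- The *random initialization* draws all entries of $\theta$ independently from a fixed centered, bounded, atomless law, and then multiplies $S_t$ and $V_t$ by $T^{-1/2}$.

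Neither uses any knowledge of the task distribution. Both are covered by the following condition.

**Definition 5.1.** Let $B\ge1$ and $2\le n\le T$. A parameter $\theta$ is *$(B,n)$-admissible* if:

1. $\ell(\theta)$, $|v|$, $1/|v|$, $\|R\|$ and $\|R^{-1}\|$ are at most $B$.
2. In the last $n$ layers, $\|K_t\|,\|Q_t\|\le B$ and $\|S_t\|,\|V_t\|\le B/n$.
3. For every integer $k\in[\sqrt n,n]$, there are real numbers $c_t$ with $\sum_{t>T-k}c_tK_t^\top Q_t=vR$ and $\sum_{t>T-k}c_t^2\le B^2/k$.

**Main results.** Our first result concerns unmodified gradient flow.

**Theorem 5.2 (Optimality from a generic initialization).** Suppose Assumption 3.1 holds, and run gradient flow on all of $\theta$.

1. From any $(B,n)$-admissible initialization,
$$\ell(\theta(s))\le \frac{C}{\log^2 n}\qquad\text{for all }s\ge1,$$
where $C$ depends only on $d,\kappa,B$.
2. The zero initialization is $(B,T)$-admissible for some $B=B(d)$. For every $\varepsilon>0$ there is a $B$ such that, for all large $T$, the random initialization is $(B,\lfloor\sqrt T\rfloor)$-admissible with probability at least $1-\varepsilon$.

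In both cases the excess risk of the trained model tends to zero as $T\to\infty$, in probability for the random initialization.

We prove this in Appendix B. After the flow has travelled a distance $\rho$, roughly the last $\ell/\rho^2$ layers still provide a common descent direction. This gives $\|\nabla\ell\|\gtrsim\ell^{3/2}/\rho$. Each doubling of $\rho$ therefore increases $\ell^{-1/2}$ by a constant, and the depth allows order $\log T$ doublings.

Theorem 5.2 does not assert that the weights converge. For that we add weight decay toward $\theta^\circ$. Set
$$a_t=\|\theta_t-\theta^\circ_t\|,\qquad P(\theta)=Ta_0^2+\sum_{t=1}^Ta_t^2 .$$
For a training loss $\hat\ell$ and $\delta\in(0,1)$, consider
$$\dot\theta=-\nabla\hat\ell(\theta)-\frac{\lambda(s)}2\nabla P(\theta),\qquad \lambda(s)=\max\Big\{\frac{T^2}{T+s},\;T^{-1+\delta/2}\Big\}.\tag{5.1}$$

**Theorem 5.3 (Convergence and finite-sample optimality).** Suppose Assumption 3.1 holds, and fix $\delta\in(0,1)$ and $B\ge1$. There are constants $\nu,T_0$, depending only on $d,\kappa,B,\delta$, with the following property. Let $T\ge T_0$ and run (5.1) from any point with $\max_{0\le t\le T}a_t\le B/T$, in either of two cases:

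- (a) $\hat\ell=\ell$, with linear or softmax attention;
- (b) $\hat\ell=\ell_{N,L_{\rm tr}}$, with linear attention, $\mathbb E\zeta^4\le B$ and $N,L_{\rm tr}\ge T^\nu$.

Then the following hold, surely in case (a) and with probability at least $1-T^{-2}$ in case (b).

1. The limit $\theta_T^*=\lim_{s\to\infty}\theta(s)$ exists.
2. For all $s\ge T^3$, we have $\ell(\theta(s))\le T^{-2+\delta}$. In case (b), these parameters also satisfy $\mathbb E(\hat y_q-\langle w,x_q\rangle)^2\le2T^{-2+\delta}$ on a fresh prompt of any length $L_{\rm te}\ge T^\nu$.

In both cases the predictors with parameters $\theta_T^*$ satisfy
$$\lim_{T\to\infty}\lim_{L_{\rm te}\to\infty}\hat y_q=\langle w,x_q\rangle\qquad\text{almost surely.}\tag{5.2}$$

The proof is in Appendix C. Near a critical point of the regularized loss, an approximate conservation law makes the weights of many consecutive layers comparable in size. The last layer is then small, and it provides a descent direction unless the loss is small too.

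**The role of depth.** Return to model (3.1), and let $\underline Z<\overline Z$ be the essential bounds of $Z=1+\|m\|^2$. The trained tied models of [1] reduce the error by the asymptotic factor $(\overline Z-\underline Z)/(\overline Z+\underline Z)$ per layer. The full model can be trained to reach the strictly smaller factor
$$\varrho=\frac{\sqrt{\overline Z}-\sqrt{\underline Z}}{\sqrt{\overline Z}+\sqrt{\underline Z}}.$$

**Theorem 5.4 (Optimal rate in depth).** Assume model (3.1), and fix any $\beta\neq0$.

1. There is a constant $C=C(d,\beta,\underline Z,\overline Z)$ such that gradient flow on all of $\theta$, started at $S_t=0$, $V_t=\beta I$, $K_t=Q_t=R=I$ and $v\ge C^T$, satisfies $\ell(\theta(s))\le10\varrho^{2T}$ for all $s\ge1$. In particular, (5.2) holds for the parameters at any time $s\ge1$.
2. If $m$ has a density that is positive and continuous on $\{\underline Z<1+\|m\|^2<\overline Z\}$, then $(\inf_\theta\ell(\theta))^{1/(2T)}\to\varrho$.

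The proof is in Appendix D. Thus the depth needed for a given accuracy scales with $(\overline Z/\underline Z)^{1/2}$ in place of $\overline Z/\underline Z$. The price is an exponentially large gain, which puts this result in the lazy regime of [16]. Theorems 5.2 and 5.3 need no such gain.

## 6 Discussion

The Bayes optimality of deep cross-attention does not depend on tied weights, scalar weights or an initialization adapted to the task distribution. With weight decay it also survives training on finite data.

Several limitations remain. We have no lower bound matching the logarithmic rate of Theorem 5.2, and we do not know whether unregularized flow at unit gain reaches a geometric rate. The exponent $\nu$ produced by our proof is very large, and the finite-sample result is limited to linear attention. All constants depend on $d$, so the regime in which $d$ grows with $L$ remains open.

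## A Notation and preliminaries

Parameters carry the Euclidean norm, and operators carry the operator norm. Constants $c,C>0$ may change from line to line. They depend only on $d,\kappa$ and the quantities named in the statement being proved, and never on $T$.

### A.1 Gradients

Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^{2d}$-valued functions of the task. In this subsection and in Appendices B and C.1, norms and inner products of functions of the task are taken in $L^2$. Put
$$z_t=(f_t,b),\qquad A_t(f,g)=(V_t\Sigma K_t^\top Q_tf+S_tg,\;0).$$
Then $A_t$ is a bounded operator on $\mathcal H$, and $z_t=(I+A_t)z_{t-1}$. Further, put
$$U=vR,\qquad e=\Sigma Uf_T-b=\Sigma(\hat w-w),$$
so that $\ell\le\|e\|^2\le\kappa\ell$. Define the adjoint states by $p_T=(2U^\top e,0)$ and $p_{t-1}=(I+A_t)^*p_t$. By the chain rule, the derivative in a direction $h$ of layer $t\ge1$ is
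$$\nabla_t\ell\cdot h=\langle p_t,\,DA_t[h]\,z_{t-1}\rangle.\tag{A.1}$$
When $\|U\|$ and $\|U^{-1}\|$ are bounded by a constant,
$$\|p_T\|\le C\sqrt\ell,\qquad\|z_T\|\le C(1+\sqrt\ell).\tag{A.2}$$
Suppose $\|A_j\|\le1/2$ for all $j>t$, and let $\tau=\sum_{j>t}\|A_j\|$. Since $\|(I+A_j)^{-1}-I\|\le2\|A_j\|$, expanding the products gives
$$\|p_t-p_T\|\le(e^{2\tau}-1)\|p_T\|,\qquad\|z_t-z_T\|\le(e^{2\tau}-1)\|z_T\|.\tag{A.3}$$
These bounds run backward from the output and require nothing of the earlier layers.

Along gradient flow, $\dot\ell=-\|\nabla\ell\|^2$. Hence $\ell$ is nonincreasing, and Cauchy–Schwarz gives
$$\|\theta(s)-\theta(0)\|\le\sqrt{s\,\ell(\theta(0))}.\tag{A.4}$$
In particular, the flow exists for all time.

### A.2 Proof of Proposition 4.1

Condition on the task, and let $C_\theta$ denote constants that may also depend on $\theta$ and $T$. It suffices to prove almost sure convergence and the bound $\sup_L\mathbb E[\hat y_q^4\mid\text{task}]\le C_\theta\zeta^4$. Conditional uniform integrability and dominated convergence over tasks then give convergence in mean square.

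*Linear attention.* Let $\hat\Sigma=XX^\top/L$ and $\hat b=Xy/L$. The vectors $F_ty/L$ obey (4.1) with $(\hat\Sigma,\hat b)$ in place of $(\Sigma,b)$, and $\hat y_q=\langle UF_Ty/L,x_q\rangle$. The strong law gives convergence. The moment bound follows from $|\hat y_q|\le C_\theta\|x_q\|(1+\|\hat\Sigma\|)^T\|\hat b\|$.

*Softmax attention.* Let $g_j=\|x_j\|+|y_j|/|\zeta|$, with $0/0=0$. Choose $\gamma=\gamma(d,\kappa)>0$ with $\mathbb E[e^{\gamma g_1^2}\mid\text{task}]\le2$, and define $H\ge0$ by
$$e^{\gamma H^2}=\frac1L\sum_je^{\gamma g_j^2}.$$
Then $H$ has moments bounded uniformly in $L$ and the task, and $\sup_LH<\infty$ almost surely. By Jensen's inequality, $L^{-1}\sum_jg_j\le H$.

Let $\pi$ be the softmax of scores satisfying $|s_j|\le a(g_j+H)$, and put $\bar g=\sum_j\pi_jg_j$. Jensen's inequality gives
$$\gamma\bar g^2-\gamma H^2\le\sum_j\pi_j\log(L\pi_j)\le\sum_j\pi_js_j-\frac1L\sum_js_j\le a(\bar g+3H).$$
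Therefore
$$\bar g\le C(a+H).\tag{A.5}$$

Define $\Gamma(q)=\sum_jx_je^{\langle q,x_j\rangle}/\sum_je^{\langle q,x_j\rangle}$. By the uniform strong law and the formula for the mean of a tilted Gaussian, $\Gamma(q)\to\Sigma q$ locally uniformly, almost surely. By (A.5), $\|\Gamma(q)\|\le C(\|q\|+H)$.

Column $j$ of $F_t$ is $\Phi_t(x_j)$, where $\Phi_0=0$ and
$$\Phi_t(x)=\Phi_{t-1}(x)+S_tx+V_t\Gamma(K_t^\top Q_t\Phi_{t-1}(x)).$$
By induction, $\|\Phi_t(x)\|\le C_\theta(\|x\|+H)$, and $\Phi_t$ converges locally uniformly to a linear map $M_t$ with $M_tb=f_t$.

The readout scores $s_j=\langle R\Phi_T(x_j),x_q\rangle$ thus satisfy $|s_j|\le C_\theta\|x_q\|(g_j+H)$. For each fixed $r$, they approach $\langle RM_Tx_j,x_q\rangle$ uniformly over $\{j:g_j\le r\}$. For every integer $k$, the strong law gives
$$\lim_{r\to\infty}\limsup_{L\to\infty}\frac1L\sum_j(1+|y_j|)e^{kg_j}\mathbf 1_{g_j>r}=0,$$
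so the other tokens are negligible. The query token contributes zero to the averaged numerator of the readout and $O(1/L)$ to its averaged denominator. Hence, almost surely,
$$\hat y_q\to v\,\frac{\mathbb E_{x,y}[y\,e^{\langle RM_Tx,x_q\rangle}]}{\mathbb E_x[e^{\langle RM_Tx,x_q\rangle}]}=v\langle RM_Tb,x_q\rangle .$$
Finally, (A.5) gives $|\hat y_q|\le C_\theta|\zeta|(\|x_q\|+H)$, which yields the moment bound. ∎

## B Proof of Theorem 5.2

### B.1 A descent direction in the last layers

**Lemma B.1.** Let $\theta(0)$ be $(B,n)$-admissible. There are $c_0,C_0>0$, depending only on $d,\kappa,B$, with the following property. Suppose that $\ell(\theta)\le B$ and $\|\theta-\theta(0)\|\le\rho$, and that $k\in[\sqrt n,n]$ is an integer with $\eta:=k/n+\rho\sqrt k\le c_0$. Then
$$C_0\|\nabla\ell(\theta)\|\ge\sqrt k\,\big(\ell(\theta)-C_0\eta\sqrt{\ell(\theta)}\big).$$

*Proof.* All sums run over $T-k<t\le T$. Since $\rho\le\eta\le c_0$, for small $c_0$ the matrices $U$ and $U^{-1}$ are bounded, as are $K_t,Q_t$ in these layers. By Cauchy–Schwarz,
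$$\sum_t\|A_t\|\le C\sum_t(\|S_t\|+\|V_t\|)\le C\eta\le\tfrac12 .$$
Thus (A.2) and (A.3) give $\|p_t-p_T\|\le C\eta\sqrt\ell$ and $\|f_{t-1}-f_T\|\le C\eta$.

Take the numbers $c_t$ of Definition 5.1. They satisfy $\sum_t|c_t|\le B$. At the current parameter, therefore, $\sum_tc_tK_t^\top Q_t=U+O(\rho)$.

Consider the direction $\delta S_t=-U^{-1}/k$, $\delta V_t=c_tU^{-1}$, with all other components zero. Its norm is at most $C/\sqrt k$. By (A.1), the derivative of $\ell$ in this direction is
$$\sum_t\Big\langle p_t,\Big(U^{-1}\big(c_t\Sigma K_t^\top Q_tf_{t-1}-b/k\big),0\Big)\Big\rangle=\big\langle2U^\top e,\;U^{-1}(\Sigma Uf_T-b)\big\rangle+O(\eta\sqrt\ell).$$
The main term equals $2\|e\|^2\ge2\ell$. ∎

### B.2 Decay of the loss

We prove part 1. Since $\ell\le B$ along the flow, we may assume that $n$ exceeds any fixed constant. We may also assume $\ell(\theta(1))>\log^{-2}n$, so that $\log^{-2}n\le\ell\le B$ on $[0,1]$. Define
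$$\rho(s)=n^{-2/5}+\int_0^s\|\nabla\ell(\theta(u))\|\,du,$$
which bounds $\|\theta(s)-\theta(0)\|$.

Let $\gamma=\min\{1/(4C_0),\,c_0/(2\sqrt B)\}$. At a time $s\le1$ with $\rho\le n^{-1/3}$, choose $k=\lfloor\gamma^2\ell/\rho^2\rfloor$. Then
$$\gamma^2n^{2/3}\log^{-2}n-1\le k\le\gamma^2Bn^{4/5}.$$
For large $n$, it follows that $k\in[\sqrt n,n]$ and $k/n\le\gamma\sqrt\ell$. Hence $\eta\le2\gamma\sqrt\ell\le c_0$ and $C_0\eta\sqrt\ell\le\ell/2$. Lemma B.1 gives
$$\dot\rho=\|\nabla\ell\|\ge c\,\ell^{3/2}/\rho.\tag{B.1}$$

By (B.1), $\frac{d}{ds}\rho^2\ge2c\log^{-3}n$. For large $n$, the function $\rho$ therefore reaches $n^{-1/3}$ at some time $s_1\le1$. On $[0,s_1]$, (B.1) also gives
$$\frac d{ds}\ell^{-1/2}=\frac{\|\nabla\ell\|^2}{2\ell^{3/2}}\ge\frac c2\,\frac{\dot\rho}\rho .$$
Integrating, $\ell(\theta(s_1))^{-1/2}\ge\frac c2\big(\frac25-\frac13\big)\log n$. Monotonicity of $\ell$ completes the proof of part 1.

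### B.3 Admissibility of the initializations

At $\theta^\circ$ we have $\ell\le1$, and we may take $c_t=1/k$.

Now consider the random initialization, with $n=\lfloor\sqrt T\rfloor$. Condition 2 holds because the entries are bounded.

For condition 1, note that $v$ and $R$ are almost surely invertible, with a law that does not depend on $T$. The operator $A_t$ has mean zero, is independent of $z_{t-1}$, and has norm at most $C/\sqrt T$. Taking expectations over the initialization,
$$\mathbb E\|z_t\|^2\le(1+C/T)\,\mathbb E\|z_{t-1}\|^2 .$$
Thus $\mathbb E\,\ell(\theta(0))\le C$. By Markov's inequality, condition 1 holds with probability at least $1-\varepsilon/2$ for large $B$.

For condition 3, the vectors $\chi_t=\operatorname{vec}(K_t^\top Q_t)$ are i.i.d. They satisfy $\mathbb E\chi_t\chi_t^\top=d\varsigma^4I$, where $\varsigma^2$ is the variance of an entry. Put $G_k=k^{-1}\sum_{t>T-k}\chi_t\chi_t^\top$. By the strong law, with probability tending to one, $G_k\succeq\frac12d\varsigma^4I$ for all $k\in[\sqrt n,n]$. The numbers $c_t=k^{-1}\chi_t^\top G_k^{-1}\operatorname{vec}(vR)$ then satisfy $\sum_tc_t\chi_t=\operatorname{vec}(vR)$ and $\sum_tc_t^2\le C/k$. ∎

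## C Proof of Theorem 5.3

### C.1 An approximate conservation law

**Lemma C.1.** There is a constant $C_1=C_1(d,\kappa)\ge1$ with the following property. Let $M\ge1$, $\lambda>0$ and $r=\nabla\ell+\frac\lambda2\nabla P$. At any $\theta$ with
$$P\le1/C_1\qquad\text{and}\qquad e^{C_1M}(\sqrt\ell+\ell)\le\lambda,$$
we have
$$\frac\ell\lambda\le C_1\Big(\frac PM+\frac MT+\frac P{T\lambda}+\frac{\sqrt T\,\|r\|}\lambda\Big).$$

*Proof.* We choose $C_1$ last. Write $\phi_t=\theta_t-\theta_t^\circ$, so that $r_t=\nabla_t\ell+\lambda\phi_t$ for $t\ge1$. Since $a_t\le C_1^{-1/2}$, we may assume
$$a_t\le\tfrac12,\qquad \|A_t\|\le Ca_t\le\tfrac12,\qquad \|U-I\|\le Ca_0\le\tfrac12.$$

*The last layer controls the loss.* Apply (A.1) with $\delta S_T=-U^{-1}$ and $\delta V_T=U^{-1}$. We have $K_T^\top Q_T=U+O(a_T+a_0)$. By (A.2) and (A.3), the derivative in this direction is
$$2\|e\|^2+O\big((a_T+a_0)(\sqrt\ell+\ell)\big).$$
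Hence $\ell\le C(\|r_T\|+\lambda a_T)+C(a_T+a_0)(\sqrt\ell+\ell)$. Now use $\sqrt\ell+\ell\le\lambda$, together with $Ca_0\ell\le\ell/4$ and $Ca_0\sqrt\ell\le\ell/4+C^2a_0^2$. Since $a_0^2\le P/T$, we obtain
$$\ell\le C\big(\lambda a_T+\|r\|+P/T\big).\tag{C.1}$$

*Some layer near the output is small.* Let $t_0\ge1$ be the smallest index with $\sum_{t\ge t_0}a_t\le M$, and let $W=\{t_0,\dots,T\}$. If $t_0=1$, then $\min_Wa_t\le M/T$. Otherwise $\sum_Wa_t\ge M/2$, and so $\min_Wa_t\le\sum_Wa_t^2/\sum_Wa_t\le2P/M$. In either case,
$$\min_{t\in W}a_t\le M/T+2P/M.\tag{C.2}$$
By (A.2) and (A.3), $\mu:=\max_W\|p_t\|\|z_t\|\le Ce^{CM}(\sqrt\ell+\ell)$. For any prescribed $c>0$, a large enough $C_1$ therefore ensures
$$\mu/\lambda\le c/M.\tag{C.3}$$

*The layers in $W$ have comparable size.* The operator $A_t$ is a polynomial $A(\phi_t)$, the same polynomial for each layer. Write
$$A(h)=A^{(1)}(h)+A^{(2)}(h,h)+O(\|h\|^3),$$
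with $A^{(1)}$ linear and $A^{(2)}$ symmetric bilinear.

Fix $t,t+1\in W$, and put $x=\phi_t$ and $x'=\phi_{t+1}$. Expressing both gradients through $p_t$ and $z_t$, (A.1) becomes
$$\nabla_t\ell\cdot h=\big\langle p_t,DA(x)[h](I+A(x))^{-1}z_t\big\rangle,\qquad \nabla_{t+1}\ell\cdot h=\big\langle p_t,(I+A(x'))^{-1}DA(x')[h]z_t\big\rangle.$$
Expanding,
$$\begin{aligned}
\nabla_t\ell\cdot h&=\big\langle p_t,\big[A^{(1)}(h)+2A^{(2)}(x,h)-A^{(1)}(h)A^{(1)}(x)\big]z_t\big\rangle+O(\mu a_t^2\|h\|),\\
\nabla_{t+1}\ell\cdot h&=\big\langle p_t,\big[A^{(1)}(h)+2A^{(2)}(x',h)-A^{(1)}(x')A^{(1)}(h)\big]z_t\big\rangle+O(\mu a_{t+1}^2\|h\|).
\end{aligned}$$
Take $h=x+x'$ and subtract. The two terms $A^{(1)}(x')A^{(1)}(x)$ cancel, without any commutativity. Define the quadratic form
$$\psi_t(h)=\big\langle p_t,\big[2A^{(2)}(h,h)-A^{(1)}(h)^2\big]z_t\big\rangle.$$
Then
$$(\nabla_{t+1}\ell-\nabla_t\ell)\cdot(x+x')=\psi_t(x')-\psi_t(x)+O\big(\mu(a_t+a_{t+1})^3\big).$$
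Since $\|A_{t+1}\|\le Ca_{t+1}$, we also have $\psi_{t+1}(x')=\psi_t(x')+O(\mu a_{t+1}^3)$.

Define $E_t=a_t^2+\psi_t(\phi_t)/\lambda$. Substituting $\nabla_t\ell=r_t-\lambda\phi_t$ yields
$$\lambda(E_{t+1}-E_t)=(r_{t+1}-r_t)\cdot(\phi_t+\phi_{t+1})+O\big(\mu(a_t+a_{t+1})^3\big).\tag{C.4}$$
By (C.3), $a_t^2/4\le E_t\le4a_t^2$. Dividing (C.4) by $\lambda(\sqrt{E_t}+\sqrt{E_{t+1}})$ gives
$$\big|\sqrt{E_{t+1}}-\sqrt{E_t}\big|\le\frac C\lambda\big(\|r_t\|+\|r_{t+1}\|\big)+\frac CM\big(a_t^2+a_{t+1}^2\big).$$
This also holds trivially when $a_t=a_{t+1}=0$. Sum from the index minimizing $a_t$ over $W$ up to $T$, and use $\sum_t\|r_t\|\le\sqrt T\|r\|$. We get
$$a_T\le C\Big(\min_Wa_t+\frac{\sqrt T\|r\|}\lambda+\frac PM\Big).$$
Together with (C.1) and (C.2), this proves the lemma. ∎

### C.2 Finite samples and finite context

**Lemma C.2.** Consider linear attention, with $\mathbb E\zeta^4\le B$. For $\Lambda\ge1$, let
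$$\Theta_\Lambda=\Big\{\theta:\ \max_{t\ge0}a_t\le1,\ \ \sum_{t\ge1}a_t\le\Lambda\Big\}.$$
There is $C=C(d,\kappa,B)$ such that, for $L\ge C\Lambda$,
$$\mathbb E\sup_{\Theta_\Lambda}\|\nabla\ell_{N,L}-\nabla\ell\|\le\sqrt T\,e^{C\Lambda}\big(N^{-1/2}+L^{-1/2}\big),\qquad\sup_{\Theta_\Lambda}\|\hat y_q-\langle\hat w,x_q\rangle\|_{L^2}\le\frac{e^{C\Lambda}}{\sqrt L}.$$

*Proof.* As in Appendix A.2, the finite-context model is (4.1) with $(\hat\Sigma,\hat b)$ in place of $(\Sigma,b)$. Its layer matrix can be written as $\sum_{i=1}^{d^2+d^4}c_i(\theta_t)Y_i$. Here the $c_i(\theta_t)$ list the entries of $S_t$ and of $V_t\otimes K_t^\top Q_t$. Each $Y_i$ is a matrix that is constant or linear in $\hat\Sigma$, with $\|Y_i\|\le1+\|\hat\Sigma\|$. On $\Theta_\Lambda$ we have $|c_i(\theta_t)|\le Ca_t$ and $\|\nabla c_i(\theta_t)\|\le C$.

Expanding the product over layers gives $\hat y_q=\sum_\omega\gamma_\omega(\theta)H_\omega$. The sum runs over words $\omega=(j,k,i_1,\dots,i_n)$ with $j,k\le d$ and length $n\le T$, and
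$$\gamma_\omega=U_{jk}\sum_{t_1<\dots<t_n}c_{i_1}(\theta_{t_1})\cdots c_{i_n}(\theta_{t_n}),\qquad H_\omega=(x_q)_j\big(Y_{i_n}\cdots Y_{i_1}(0,\hat b)\big)_k .$$
Add one word of length zero with $\gamma_\omega=-1$ and $H_\omega=y_q$, so that the sum becomes $\hat y_q-y_q$.

There are at most $C^{n+1}$ words of length $n$. Moreover, $\sum_{t_1<\dots<t_n}a_{t_1}\cdots a_{t_n}\le\Lambda^n/n!$. It follows that $\gamma_\omega$ and each of its partial derivatives are bounded on $\Theta_\Lambda$ by $g_n=C(C\Lambda)^n/n!$.

Let $H^\infty_\omega$ be $H_\omega$ evaluated at $(\Sigma,b)$. Given the task, $\|\hat\Sigma\|$ is bounded by $\kappa/L$ times a $\chi^2_{dL}$ variable. Its conditional $L^k$ norm is thus at most $\kappa(d+2k/L)$ for every integer $k\ge1$. The conditional $L^8$ norms of $\hat\Sigma-\Sigma$ and $\hat b-b$ are at most $C/\sqrt L$ and $C|\zeta|/\sqrt L$. Hölder's inequality, with a telescoping sum for the difference, gives
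$$\|H_\omega\|_{L^4},\ \|H^\infty_\omega\|_{L^4}\le h_n,\qquad\|H_\omega-H_\omega^\infty\|_{L^2}\le\frac{h_n}{\sqrt L},\qquad h_n:=C^{n+1}\Big(1+\frac nL\Big)^n.$$

For words of lengths $n$ and $n'$, put
$$\Delta_{\omega\omega'}=\frac1N\sum_{j=1}^NH^{(j)}_\omega H^{(j)}_{\omega'}-\mathbb E\,H^\infty_\omega H^\infty_{\omega'}.$$
The moment bounds give $\mathbb E|\Delta_{\omega\omega'}|\le h_nh_{n'}(N^{-1/2}+2L^{-1/2})$.

Up to an additive constant, $\ell_{N,L}-\ell=\sum_{\omega,\omega'}\gamma_\omega\gamma_{\omega'}\Delta_{\omega\omega'}$. Each of its at most $CT$ partial derivatives is therefore bounded on $\Theta_\Lambda$ by $2\sum g_ng_{n'}|\Delta_{\omega\omega'}|$. Also, $\hat y_q-\langle\hat w,x_q\rangle=\sum_\omega\gamma_\omega(H_\omega-H_\omega^\infty)$. Both claims now follow from
$$\sum_{n\ge0}\frac{(C\Lambda)^n}{n!}\Big(1+\frac nL\Big)^n\le\sum_{n\ge0}\frac{(2C\Lambda)^n}{n!}+\sum_{n\ge0}\Big(\frac{2eC\Lambda}L\Big)^n\le e^{2C\Lambda}+2,$$
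which holds for $L\ge4eC\Lambda$. ∎

### C.3 Convergence of the flow

Throughout, $T$ is large. Set
$$\gamma=\frac\delta{8C_1},\qquad M=\gamma\log T,\qquad G=e^{8C_1^2/\gamma},\qquad\mathcal R=\Big\{\theta:P\le\frac{8GM^2}T\Big\}.$$
The set $\mathcal R$ is convex and has diameter at most one. By Cauchy–Schwarz, it lies in $\Theta_\Lambda$ with $\Lambda=\sqrt{8G}\,\gamma\log T$. Thus $e^{C\Lambda}$ is a fixed power of $T$.

Write $\xi=\nabla\hat\ell-\nabla\ell$. In case (b), choose $\nu$ so large that Lemma C.2 applies and both of its bounds are at most $T^{-5}$. By Markov's inequality,
$$\sup_{\mathcal R}\|\xi\|\le T^{-3}\tag{C.5}$$
with probability at least $1-T^{-2}$. In case (a), $\xi=0$. From now on, assume (C.5).

Consider the potential
$$\Psi(s)=\frac{\ell(\theta(s))}{\lambda(s)}+\frac{P(\theta(s))}2.$$
Initially $\sum_t\|A_t\|\le C$, so $\ell(\theta(0))\le C$. Also $\lambda(0)=T$ and $P(\theta(0))\le2B^2/T$. Hence $\Psi(0)\le M^2/T$. We show that $\Psi$ never reaches $4GM^2/T$.

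As long as $\Psi\le4GM^2/T$, the trajectory lies in $\mathcal R$, and
$$\frac{\sqrt\ell+\ell}\lambda\le\sqrt{\Psi/\lambda}+\Psi\le CT^{-\delta/4}\log T\le T^{-\delta/8}=e^{-C_1M}.$$
So Lemma C.1 applies. Since $T\lambda\ge T^{\delta/2}\ge M$ and $P\le2\Psi$, it gives
$$\frac\ell\lambda\le C_1\Big(\frac{4\Psi}M+\frac MT+\frac{\sqrt T\|r\|}\lambda\Big).\tag{C.6}$$

*The decreasing phase.* Let $s_*\le T^3$ be the time at which $\lambda$ reaches its final value. For $s<s_*$, put $\eta=-\dot\lambda/\lambda=\lambda/T^2$. Since $\dot\theta=-r-\xi$,
$$\dot\Psi=-\frac{r\cdot(r+\xi)}\lambda+\eta\frac\ell\lambda\le-\frac{\|r\|^2}{2\lambda}+\frac{\|\xi\|^2}{2\lambda}+\eta\frac\ell\lambda .$$
By (C.5) and $\lambda\ge1/T$, we have $\|\xi\|^2/\lambda\le\eta/T$. Furthermore,
$$\frac{C_1\eta\sqrt T\|r\|}\lambda\le\frac{\|r\|^2}{2\lambda}+\frac{C_1^2\eta}{2T}.$$
Inserting (C.6) gives
$$\dot\Psi\le\frac{4C_1^2\eta}M\Big(\Psi+\frac{M^2}T\Big).$$
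We have $\int_0^{s_*}\eta\,ds\le2\log T$. Grönwall's inequality therefore yields $\Psi\le2GM^2/T$ during this phase.

*The constant phase.* For $s\ge s_*$, equation (5.1) is the gradient flow of $\hat\ell+\lambda P/2$, which is thus nonincreasing. By (C.5), the oscillation of $\hat\ell-\ell$ on $\mathcal R$ is at most $T^{-3}$. Hence
$$\Psi(s)\le\Psi(s_*)+T^{-3}/\lambda\le3GM^2/T .$$

The threshold is never reached, so the solution exists for all time and stays in the compact set $\mathcal R$. By Łojasiewicz's theorem, every bounded gradient flow trajectory of a real-analytic function converges [18]. This proves part 1.

For $s\ge s_*$,
$$\ell\le\lambda\Psi\le3GM^2\,T^{-2+\delta/2}\le T^{-2+\delta}.$$
The bound at finite $L_{\rm te}$ follows from the second estimate of Lemma C.2 and the triangle inequality. This proves part 2.

Finally, by the Borel–Cantelli lemma, (C.5) almost surely holds for all but finitely many $T$. Then $\sum_T\ell(\theta_T^*)<\infty$. For an independent test prompt, it follows that $\sum_T\langle\hat w(\theta^*_T)-w,x_q\rangle^2<\infty$ almost surely. Proposition 4.1 now gives (5.2). ∎

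## D Proof of Theorem 5.4

### D.1 The upper bound

Let $\pi$ be the Chebyshev polynomial of degree $T$ for the interval $[\underline Z,\overline Z]$, normalized by $\pi(0)=1$. Its zeros lie in this interval, and there it satisfies the classical bound $|\pi|\le2\varrho^T$. Since $\beta\ne0$, we can write
$$\frac{1-\pi(z)}z=\sum_{t=1}^T\alpha_t(1+\beta z)^{T-t}.$$
All zeros of $\pi$ are at least one, so $|\pi(z)|\le(1+|z|)^T$ on $\mathbb C$. Cauchy's estimate on the circle $|1+\beta z|=2$ gives $|\alpha_t|\le C^T$.

Let $g=v(0)\ge1$ and $S_t^*=\alpha_tI/g$. Let $\tilde\theta(s)$ be $\theta(s)$ with $S=(S_t)_t$ replaced by $S^*$. Then
$$\hat w(\tilde\theta(s))=\frac vgR\sum_{t=1}^T\alpha_t\,(I+V_T\Sigma K_T^\top Q_T)\cdots(I+V_{t+1}\Sigma K_{t+1}^\top Q_{t+1})\,b .$$
In model (3.1), $\Sigma b=Zb$. At $s=0$ the right side therefore equals $(1-\pi(Z))w$, so $\ell(\tilde\theta(0))^{1/2}\le2\varrho^T$.

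If $\|\theta(s)-\theta(0)\|\le\varepsilon\le1$, telescoping the products shows that
$$\ell(\tilde\theta(s))^{1/2}\le2\varrho^T+C_2^T\varepsilon$$
for a constant $C_2\ge1$ independent of $g$. Take $\varepsilon=(\varrho/C_2)^T$. Since $\ell(\theta(0))\le1$, (A.4) gives $\ell(\tilde\theta(s))\le9\varrho^{2T}$ for all $s\le\varepsilon^2$.

With the other weights fixed, $\hat w$ is linear in $S$, so $\ell$ is convex in $S$. For $s\le\varepsilon^2$, this gives
$$\frac d{ds}\|S-S^*\|^2=-2\nabla_S\ell\cdot(S-S^*)\le-2\big(\ell(\theta(s))-9\varrho^{2T}\big).$$
Integrating and using the monotonicity of $\ell$,
$$\ell(\theta(\varepsilon^2))\le9\varrho^{2T}+\frac{d\sum_t\alpha_t^2}{2g^2\varepsilon^2}.$$
The last term is at most $\varrho^{2T}$ once $g\ge C^T$ for a suitable $C$. The bound persists at later times. It is summable in $T$, so (5.2) follows as in Appendix C.3. This proves part 1.

### D.2 The lower bound

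Fix any $\theta$. By induction in (4.1), $\hat w$ is $\zeta$ times an odd polynomial map of $m$, of degree at most $2T-1$. Write $m=r\omega$ with $\|\omega\|=1$. Then $\langle\omega,\hat w\rangle=\zeta r\,\chi_\omega(Z)$ for a polynomial $\chi_\omega$ of degree at most $T-1$. Since $\omega$ is an eigenvector of $\Sigma$ with eigenvalue $Z$,
$$(\hat w-w)^\top\Sigma(\hat w-w)\ge Z\langle\omega,\hat w-w\rangle^2=\zeta^2\,\frac{Z-1}Z\,\big(1-Z\chi_\omega(Z)\big)^2 .$$

Fix $\underline Z<Z_1<Z_2<\overline Z$. The density of $m$ is bounded below on $\{Z_1\le Z\le Z_2\}$. Integration in polar coordinates gives
$$\ell(\theta)\ge c\,\inf\Big\{\int_{Z_1}^{Z_2}\pi(z)^2\,dz:\ \deg\pi\le T,\ \pi(0)=1\Big\},$$
where $c>0$ depends on the density and on $Z_1,Z_2$, but not on $T$ or $\theta$.

Put $x_0=(Z_1+Z_2)/(Z_2-Z_1)$ and $\varrho_1=(\sqrt{Z_2}-\sqrt{Z_1})/(\sqrt{Z_2}+\sqrt{Z_1})$. Laplace's integral for the Legendre polynomials $\mathcal P_n$ gives
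$$|\mathcal P_n(\pm x_0)|\le\Big(x_0+\sqrt{x_0^2-1}\Big)^n=\varrho_1^{-n}.$$
Expand $\pi$ in the Legendre basis of $[Z_1,Z_2]$ and apply Cauchy–Schwarz:
$$1=\pi(0)^2\le\sum_{n=0}^T\frac{(2n+1)\,\mathcal P_n(x_0)^2}{Z_2-Z_1}\int_{Z_1}^{Z_2}\pi^2\le\frac{(T+1)^2\varrho_1^{-2T}}{Z_2-Z_1}\int_{Z_1}^{Z_2}\pi^2 .$$
Hence $\liminf_T(\inf_\theta\ell)^{1/(2T)}\ge\varrho_1$. Letting $Z_1\downarrow\underline Z$ and $Z_2\uparrow\overline Z$ replaces $\varrho_1$ by $\varrho$. Part 1 supplies the matching upper bound. ∎
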